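\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Ds}{\mathit{Ds}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\Alg}{$\mathcal R$}

\title{Limits to the Removal of Algebraic Data Types\\
by Folding, Unfolding, and Difference Predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits to the Removal of ADTs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how far better strategies can improve the method of De~Angelis,
Fioravanti, Pettorossi, and Proietti for removing Algebraic Data Types (ADTs)
from Constrained Horn Clauses. A transformation is successful if its output is
free of ADTs and satisfiable.

First, we classify the three list properties that those authors report as
proved by CVC4 and not by their tool. We use the direct encoding, without extra
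functions, and their stratified rules, with differential replacement applied to
definite clauses and with totality and functionality taken from the program.
One of the properties has a successful transformation. The other two have none,
and neither has $\mathit{rev}(\mathit{rev}(x))=x$.

Second, we construct a terminating program and a computable family of true
properties for which the existence of a successful transformation is
$\Sigma^0_2$-complete. No algorithm finds a successful transformation whenever
one exists, and no function computable from the halting problem bounds the size
of the smallest one. This second group of results persists if stratification is
replaced by the trace condition of cyclic proofs, atoms may be duplicated, and
differential replacement may be applied to goals.
\end{abstract}

\section{Introduction}

A property of a functional program can be expressed as the satisfiability of a
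set of \emph{Constrained Horn Clauses} (CHCs). When the program works on lists
or other \emph{algebraic data types} (ADTs), a proof usually needs induction.
De~Angelis, Fioravanti, Pettorossi, and Proietti~\cite{DFPP18,DFPP20} avoid
explicit induction by transforming the clauses until only integers and booleans
are left. Their method~\cite{DFPP20} has two layers. The first is a set of seven
rules, R1--R7, which includes folding, unfolding, and \emph{differential
replacement}. The second is a strategy for applying the rules, called
Algorithm~\Alg{} and implemented in the {\sc AdtRem} tool.

Algorithm~\Alg{} can fail on a satisfiable input, either by diverging or by
returning unsatisfiable clauses. Table~2 of~\cite{DFPP20} lists three properties
on which the tool fails and CVC4 with induction~\cite{ReK15} succeeds. Later
work gives conditions under which a transformation preserves
satisfiability~\cite{DFPP22}, but these conditions do not say whether a
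transformation that removes the ADTs exists. Two questions remain. Are the
reported failures due to the strategy or to the rules? And is there a strategy
that succeeds whenever the rules can? The undecidability of CHC satisfiability
answers neither question, because a transformation need not decide anything: its
output belongs to an undecidable class too.

Our contributions are the following.

\smallskip\noindent
(1) We turn every successful transformation into a strategy for a game played on
conjunctions of bounded size. Lower bounds obtained from the game hold however
powerful the solver for the final integer clauses may be.

\smallskip\noindent
(2) We classify the three reported failures, for the direct encoding of the
properties and for the rules of~\cite{DFPP20} under the conventions of
Section~\ref{sec:rules}. One property can be proved by the rules. The other two,
and also $\mathit{rev}(\mathit{rev}(x))=x$, cannot be proved with any choice of
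definitions, difference predicates, and level mapping. Among the conventions,
differential replacement is applied to definite clauses only.

\smallskip\noindent
(3) We show that the existence of a successful transformation is
$\Sigma^0_2$-complete, already for true properties of one fixed program. It is
therefore harder than satisfiability, which is in $\Pi^0_1$. From any strategy
one can compute a problem on which it fails, although definition, unfolding, and
folding suffice. These results also hold for a more liberal calculus without
level conditions.

\smallskip
Section~\ref{sec:example} introduces the benchmarks and solves one of them.
Section~\ref{sec:chc} fixes the notation, and Section~\ref{sec:rules} presents
the rules and the game. Sections~\ref{sec:bench} and~\ref{sec:strategy} state
the lower bounds, and Section~\ref{sec:related} compares them with earlier work.
The longer proofs are in the Appendix.

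\section{A Motivating Example}\label{sec:example}

The following clauses define concatenation, reversal, reversal with an
accumulator, and equality of lists of integers.

{\small
\begin{verbatim}
append([],Ys,Ys).  append([X|Xs],Ys,[X|Zs]) :- append(Xs,Ys,Zs).
rev([],[]).        rev([X|Xs],Rs) :- rev(Xs,Ts), append(Ts,[X],Rs).
qreva([],Ys,Ys).   qreva([X|Xs],Ys,Zs) :- qreva(Xs,[X|Ys],Zs).
eq([],[],B) :- B=tt.
eq([],[Y|Ys],B) :- B=ff.     eq([X|Xs],[],B) :- B=ff.
eq([X|Xs],[Y|Ys],B) :- X\=Y, B=ff.
eq([X|Xs],[Y|Ys],B) :- X=Y, eq(Xs,Ys,B).
\end{verbatim}}

\noindent
The three properties of~\cite[Table~2]{DFPP20} are CLAM goal18 and HipSpec
rev-equiv-goal4 and rev-equiv-goal6:
\begin{align*}
\mathit{rev}(\mathit{append}(\mathit{rev}(x),y))&=\mathit{append}(\mathit{rev}(y),x),\\
\mathit{qreva}(\mathit{qreva}(x,y),\mathit{nil})&=\mathit{qreva}(y,x),\\
\mathit{append}(\mathit{qreva}(x,y),z)&=\mathit{qreva}(x,\mathit{append}(y,z)).
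\end{align*}
They are encoded by the goals {\tt G18}, {\tt G4}, and {\tt G6} below. Goal
{\tt G0} encodes $\mathit{rev}(\mathit{rev}(x))=x$.

{\small
\begin{verbatim}
G0.  false :- B=ff, rev(X,U), rev(U,Z), eq(Z,X,B).
G18. false :- B=ff, rev(X,U), append(U,Y,V), rev(V,Z),
              rev(Y,T), append(T,X,D), eq(Z,D,B).
G4.  false :- B=ff, qreva(X,Y,U), qreva(U,[],Z),
              qreva(Y,X,D), eq(Z,D,B).
G6.  false :- B=ff, qreva(X,Y,U), append(U,Z,V),
              append(Y,Z,W), qreva(X,W,D), eq(V,D,B).
\end{verbatim}}

Let us show that the rules, which we recall in Section~\ref{sec:rules}, can
remove the lists from {\tt G6}. We give level~1 to {\tt qreva} and level~0 to
{\tt append} and {\tt eq}, and we introduce six definitions.

{\small
\begin{verbatim}
new1(B)     :- qreva(X,Y,U), append(U,Z,V), append(Y,Z,W),
               qreva(X,W,D), eq(V,D,B).
new2(C,B)   :- qreva(X,Y,U), append(U,Z,V), append(Y,Z,W1),
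               eq(W1,W,C), qreva(X,W,D), eq(V,D,B).
diff1(C1)   :- append(Y,Z,W),
               append([H|Y],Z,W2), eq(W2,[H|W],C1).
diff2(C,C1) :- append(Y,Z,W1), eq(W1,W,C),
               append([H|Y],Z,W2), eq(W2,[H|W],C1).
refl(B)     :- eq(V,V,B).
any         :- eq(V,W,B).
\end{verbatim}}

\noindent
We fold {\tt G6} using {\tt new1}, and we unfold both {\tt qreva} atoms in the
definitions of {\tt new1} and {\tt new2}.

In the two clauses where {\tt X} has become {\tt [H|T]}, we apply differential
replacement using {\tt diff1} and {\tt diff2}, respectively. It replaces the
atoms on the first line of each of these definitions by those on the second
line. We then fold using {\tt new2}.

In the two clauses where {\tt X} has become {\tt []}, we merge the calls with
equal inputs by functionality. We fold the remaining {\tt eq} atom using
{\tt refl} or {\tt any}, and we delete the remaining {\tt append} atom by
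totality. The definitions of {\tt diff1} and {\tt diff2} are treated in the same
way, after unfolding their last two atoms. Finally, we unfold the definitions of
{\tt refl} and {\tt any} once and fold their recursive calls. Omitting trivial
constraints and the clauses for {\tt any}, which contain no lists, we obtain:

{\small
\begin{verbatim}
false :- B=ff, new1(B).
new1(B) :- refl(B).       new1(B) :- new2(C1,B), diff1(C1).
new2(C,B) :- B=C, any.    new2(C,B) :- new2(C1,B), diff2(C,C1).
diff1(C1) :- refl(C1).    diff2(C,C1) :- C=C1, any.
refl(B) :- B=tt.          refl(B) :- refl(B).
\end{verbatim}}

\noindent
These clauses have a model in which {\tt any} is true, the unary predicates hold
of {\tt tt} only, and the binary predicates are equality.

This derivation adds calls to {\tt append} and {\tt eq} only. The same idea
applied to {\tt G4} would add a call to {\tt qreva} during an induction on
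{\tt qreva}, which the level condition of differential replacement forbids.
Section~\ref{sec:bench} shows that every other attempt fails as well.

\section{Constrained Horn Clauses}\label{sec:chc}

The \emph{basic types} are the integers and the booleans, and our only ADT is
the type of lists of integers. A \emph{constraint} is a quantifier-free formula
of linear integer arithmetic and booleans. A \emph{clause} has the form
$H\leftarrow c,B$, where $c$ is a constraint and $B$ is a conjunction of atoms,
regarded as a multiset. It is \emph{definite} if $H$ is an atom, and a
\emph{goal} if $H$ is \emph{false}. As in~\cite{DFPP22}, the subterms of basic
type in the atoms of a clause are variables.

A \emph{program} $\Ds$ is the set of definite clauses that translates a
terminating first order functional program. Its predicates and their atoms are
called \emph{program predicates} and \emph{program atoms}. The last argument of
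a program atom is its \emph{output}, and the others are its \emph{inputs}. A
ground program atom is \emph{true} if it holds in the least model of $\Ds$. For
given ground inputs, exactly one output makes the atom true. A \emph{problem} is
a set $\Ds\cup\{G\}$, where $G$ is a goal over the program predicates.

A \emph{call sequence} is a conjunction $p_1(t_1,V_1),\dots,p_n(t_n,V_n)$ of
program atoms whose outputs $V_i$ are distinct variables, with $V_i$ not
occurring in the input tuples $t_1,\dots,t_i$.

The \emph{explicit elements} of a term $[x_1,\dots,x_j]$ or
$[x_1,\dots,x_j|V]$ are $x_1,\dots,x_j$. In the second case the variable $V$ is
its \emph{tail}. The \emph{size} of a conjunction is the number of its atoms
plus the number of occurrences of explicit elements.

\section{Transformation Rules and a Game}\label{sec:rules}

A \emph{level mapping} $\ell$ assigns natural numbers to predicates, so that in
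every clause of $\Ds$ the level of the head is at least that of each body atom.
A \emph{transformation sequence} $P_0\Rightarrow\dots\Rightarrow P_n$ starts
from a problem and applies the following rules of~\cite{DFPP20}.

\smallskip\noindent
(R1) \emph{Definition.} Add a clause $\mathit{newp}(X)\leftarrow c,B$, where
$\mathit{newp}$ is a new predicate, $B$ consists of program atoms, and $X$ is a
tuple of variables of $c,B$. The level of $\mathit{newp}$ is the greatest level
occurring in $B$.

\smallskip\noindent
(R2) \emph{Unfolding.} Replace a clause by its resolvents with the clauses of
$\Ds$ on a selected program atom, omitting those with an unsatisfiable
constraint.

\smallskip\noindent
(R3) \emph{Folding.} Let $K\leftarrow d,B$ be an earlier definition. Replace
$H\leftarrow c,B\vartheta,G$ by $H\leftarrow c,K\vartheta,G$, provided that $c$
entails $d\vartheta$, and that $H$ is \emph{false} or $\ell(H)\ge\ell(K)$.

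\smallskip\noindent
(R4) \emph{Clause Deletion.} Delete a clause with an unsatisfiable constraint.

\smallskip\noindent
(R5) \emph{Functionality.} Of two program atoms $p(t,u),p(t,u')$ in a body, keep
one and equate $u$ and $u'$. This is done by a constraint for basic types, and
by unification for lists. (The version for call sequences is an iteration of
this one.)

\smallskip\noindent
(R6) \emph{Totality.} Delete from a body a call sequence whose outputs occur
nowhere else in the clause.

\smallskip\noindent
(R7) \emph{Differential Replacement.} Let $\mathit{diff}(Z)\leftarrow d,F,R$ be
an earlier definition, where $F$ and $R$ are call sequences. Replace
$H\leftarrow c,F,G$ by $H\leftarrow c,R,\mathit{diff}(Z),G$, provided that the
outputs of $R$ do not occur in the former clause, $c$ entails $d$, and
$\ell(H)>\ell(\mathit{diff})$.

\smallskip
We make three conventions explicit.

\smallskip\noindent
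(C1) As in Algorithm~\Alg, the clauses of $\Ds$ are not themselves transformed,
and only program atoms are unfolded.

\smallskip\noindent
(C2) Rules R5--R7 use only the totality and functionality that the program has
by construction, which is how their use is justified in~\cite{DFPP20}. For a new
predicate, functionality may amount to the property being verified. The
predicate {\tt new1} of Section~\ref{sec:example} is an example.

\smallskip\noindent
(C3) Rule R7 refers to the level of the head, and levels are assigned to
predicates only. Hence R7 applies to definite clauses only.

\smallskip
We regard clauses as occurrences, so each of them is transformed by at most one
step. A sequence is \emph{strict} if it follows the above rules and satisfies
the hypothesis of the Soundness Theorem of~\cite{DFPP20}:

\smallskip\noindent
(U) Every definition used for folding is transformed by unfolding an atom that
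has the same level as its head.

\smallskip
We also consider a calculus without levels, based on the trace condition of
cyclic proofs~\cite{BrS11}. It has one more rule, which duplicates a program
atom in a body. A \emph{path} is a sequence of clauses in which each clause $C$
is followed either by a clause derived from $C$, or by the definition with which
R3 or R7 transforms $C$. The second kind of step is a \emph{jump}.

A \emph{trace} follows one occurrence of a program atom along a path. It passes
to the corresponding atom of the next clause, from either of two merged atoms to
the one that is kept, and from a duplicated atom to either copy. In a jump it
passes from a folded or replaced atom to its counterpart in the definition. From
an unfolded atom it passes to any atom derived from it, and then it
\emph{progresses}.

A sequence is \emph{liberal} if it uses duplication and R1--R7, with no level
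conditions and without~(C3), and it satisfies:

\smallskip\noindent
(T) Every infinite path has a suffix with a trace that progresses infinitely
often.

\begin{lemma}\label{lem:strict}
Every strict sequence is liberal.
\end{lemma}

The \emph{output} of a sequence consists of the goals of $P_n$ and the clauses
of $P_n$ for the predicates on which these goals depend. The sequence is
\emph{successful} if its output contains no term of list type and is
satisfiable. Its \emph{width} is the greatest size of a clause body occurring in
it.

\medskip\noindent
\emph{The game.} A \emph{position} is a conjunction of program atoms in which
every subterm of basic type is a value. Thus only list variables occur in it. It
is \emph{satisfiable} if some valuation of these variables makes all its atoms
true. A play starts from the atoms of the goal, with basic values that satisfy
its constraint. Prover chooses each move, and Refuter answers.

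\begin{itemize}
\item \emph{Unfold} $A$. Refuter chooses a clause of $\Ds$, renamed apart, and
values for its basic variables that satisfy its constraint and make its head
unifiable with $A$. The position is replaced by the resolvent. Refuter loses if
there is no such choice.
\item \emph{Call} $p(t)$, where $t$ is any tuple of inputs. The atom $p(t,V)$ is
added. Here $V$ is a new variable if the output is a list, and a value chosen by
Refuter otherwise.
\item \emph{Merge} $p(t,u)$ and $p(t,u')$. One of them is deleted, and a most
general unifier of $u$ and $u'$ is applied. Refuter loses if there is none.
\item \emph{Generalize}. Prover replaces the position $B$ by any position $B'$
that has an instance $B'\vartheta$ contained in $B$ as a multiset.
\item \emph{Copy} $A$. A second occurrence of $A$ is added.
\item \emph{Check} $A$, where $A$ has no list argument. Refuter loses if $A$ is
false.
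\end{itemize}

\noindent
Traces in plays are defined like traces along paths. A program predicate of
greatest level is called a \emph{top} predicate, and its atoms are \emph{top}
atoms.

\begin{theorem}[Game]\label{thm:game}
Suppose that a problem has a successful liberal sequence of width $w$, and let
$k=2w$. Then Prover has a strategy such that, in every play:
\begin{itemize}
\item[\rm(a)] all positions have size at most $k$;
\item[\rm(b)] either Refuter loses, or the play is infinite and has a trace that
progresses infinitely often;
\item[\rm(c)] no position is satisfiable.
\end{itemize}
If the sequence is strict then, for some $r\ge1$ independent of the play, also:
\begin{itemize}
\item[\rm(d)] Prover never copies an atom and never calls a top predicate;
\item[\rm(e)] as long as the positions contain top atoms, any $r$ consecutive
moves include the unfolding of a top atom.
\end{itemize}
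\end{theorem}

Lemma~\ref{lem:strict} and Theorem~\ref{thm:game} are proved in the Appendix.

\section{Benchmarks Beyond the Reach of the Rules}\label{sec:bench}

We pair each goal of Section~\ref{sec:example} with the clauses for the
predicates on which it depends. Thus the program consists of {\tt append},
{\tt rev}, {\tt eq} for {\tt G0} and {\tt G18}, of {\tt qreva}, {\tt eq} for
{\tt G4}, and of {\tt append}, {\tt qreva}, {\tt eq} for {\tt G6}. All four
problems are satisfiable.

\begin{theorem}[Classification of the Benchmarks]\label{thm:bench}
With these programs, {\tt G6} has a successful strict sequence for a suitable
level mapping. None of {\tt G0}, {\tt G18}, and {\tt G4} has a successful strict
sequence for any level mapping.
\end{theorem}

The first claim was shown in Section~\ref{sec:example}, and the second is proved
in the Appendix. Refuter pretends that the middle element of a long list changes
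when the list is reversed twice. What happens next depends on the level mapping.

If {\tt eq} is a top predicate, Prover cannot state new equations between lists.
The occurrences of the middle element then form a forest, and Prover must keep
one path of this forest intact. A path of bounded size survives only boundedly
many unfoldings.

If {\tt eq} is not a top predicate, Prover may state equations and disequations
between lists, but cannot call reversal. Once either reversal has been unfolded
far enough, Refuter inserts extra elements into the part already processed. This
makes both reversals true and preserves all the equations and disequations.

\section{No Strategy Is Complete for the Rules}\label{sec:strategy}

Theorem~\ref{thm:bench} leaves room for a strategy that does as well as the
rules permit. To exclude it, we use the following program.

{\small
\begin{verbatim}
get([],I,V) :- V=0.
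get([X|Xs],I,V) :- I=<0, V=X.
get([X|Xs],I,V) :- I>0, J=I-1, get(Xs,J,V).
pow(N,P) :- N=<0, P=1.
pow(N,P) :- N>0, M=N-1, P=2*Q, pow(M,Q).
probe(N,L,S) :- N=<0, S=0.
probe(N,L,S) :- N>0, M=N-1, I=P-N, X=0, S=V+S1,
                pow(N,P), get(L,I,V), probe(M,[X|L],S1).
\end{verbatim}}

\noindent
At each step {\tt probe} adds an element of its list to a sum, and pushes a zero
onto the list. When started on the empty list, it clearly returns~0.

Let $W_e$ be the set of inputs on which the $e$-th Turing machine halts. Let
$\mathit{cnt}(e,t)$ be the number of inputs less than $t$ on which it halts
within $t$ steps, and let it be~0 for negative arguments. This function is
primitive recursive, so it is computed by a terminating program without lists.
We add that program to the clauses above. The problem $Q_e$ consists of the
resulting fixed program and the goal

{\small
\begin{verbatim}
false :- E=e, N=<K, S\=0, cnt(E,T,K), probe(N,[],S).
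\end{verbatim}}

\noindent
Every $Q_e$ is satisfiable, because of {\tt probe} alone. The atom for {\tt cnt}
merely restricts the goal to $\pr N\le|W_e|$. Nevertheless, this bound
determines the least width of a successful sequence up to a constant factor.

\begin{theorem}[Width]\label{thm:width}
{\rm(i)} If $W_e$ is finite then, for every level mapping, $Q_e$ has a
successful strict sequence of width $O(|W_e|+1)$ that uses only {\rm R1--R3}.
{\rm(ii)} If $Q_e$ has a successful liberal sequence of width $w$, then
$|W_e|<8w$.
\end{theorem}

The proof is in the Appendix. The missing invariant is that all elements of the
list are zero. A bounded number of calls to {\tt get} and {\tt probe} cannot
replace it, because two different translates of the set of powers of two have at
most one common element.

A \emph{strategy} is a partial computable function that maps problems to liberal
sequences starting from them. By Lemma~\ref{lem:strict}, this covers every
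algorithm that constructs strict sequences.

\begin{theorem}[No Complete Strategy]\label{thm:main}
Let $\mathcal K$ be any class of liberal sequences that contains all strict
sequences using only {\rm R1--R3}.
\begin{itemize}
\item[\rm(i)] The set of all $e$ such that $Q_e$ has a successful sequence in
$\mathcal K$ is $\Sigma^0_2$-complete.
\item[\rm(ii)] From any strategy $S$ one can compute an index $e$ such that
$Q_e$ has a successful strict sequence using only {\rm R1--R3}, while $S(Q_e)$
is undefined or unsuccessful.
\item[\rm(iii)] There is no total function $f$, computable with an oracle for
the halting problem, such that every $Q_e$ with a successful sequence in
$\mathcal K$ has one of width at most $f(e)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:width}, the set is $\{e\mid W_e\text{ is finite}\}$,
which is $\Sigma^0_2$-complete~\cite{Soa87}.

(ii) By the Recursion Theorem~\cite{Soa87}, we can compute from $S$ an index $e$
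of the following machine. On input $x$, it runs $S$ on $Q_e$. If $S$ returns a
sequence of width $w$ and $x<8w$, it halts, and otherwise it diverges. The set
$W_e$ is finite in every case, so Theorem~\ref{thm:width}(i) applies. If $S$
returns a sequence of width $w$, then $|W_e|=8w$, and the sequence is
unsuccessful by Theorem~\ref{thm:width}(ii).

(iii) Given such an $f$, the set $W_e$ would be finite if and only if
$|W_e|<8f(e)$. The oracle decides this inequality, contradicting~(i). \qed
\end{proof}

The lower bound in~(i) is optimal. Being a strict sequence is decidable, and the
satisfiability of its output is a $\Pi^0_1$ property. Hence, for arbitrary
problems, having a successful strict sequence is a $\Sigma^0_2$ property.

\section{Related Work and Conclusions}\label{sec:related}

ADT removal by folding and unfolding was proposed in~\cite{DFPP18}, and
differential replacement was added in~\cite{DFPP20}. The completeness theorem
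of~\cite{DFPP22} gives conditions under which a given sequence preserves
satisfiability. Our lower bounds concern all sequences, whether or not they meet
those conditions.

Zhu~\cite{Zhu94} proves that certain functional programs cannot be derived from
others by folding and unfolding, by bounding the possible gain in efficiency.
Proietti and Pettorossi study strategies for eliminating unnecessary variables
from logic programs, and their completeness relative to the
rules~\cite{PrP94,PrP95}. In our setting the output may over-approximate the
input and may contain arbitrary integer recursion, and success depends on its
satisfiability.

Hetzl and Wong~\cite{HeW17} discuss the need for non-analytic induction
formulas. Hetzl and Vierling prove unprovability results for clause set
cycles~\cite{HeV21} and for quantifier-free induction on lists~\cite{HeV23}.
Oda, Brotherston, and Tatsuta~\cite{OBT21} show that cuts cannot be eliminated
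from cyclic proofs. The calculi treated there do not include the combination
considered here: generalization of conjunctions, lemmas in the form of
difference predicates, and an oracle for integer CHCs.

Our game follows the idea of the existential pebble games used for
Datalog~\cite{KoV95} and for resolution width~\cite{AtD08}. The insertion
argument is in the spirit of the inexpressibility proofs for word equations by
Karhum\"aki, Mignosi, and Plandowski~\cite{KMP00}. In the forest argument, the
Functionality Rule acts as a folding of graphs in the sense of
Stallings~\cite{Sta83}.

The two groups of results have different scopes. Theorem~\ref{thm:bench}
concerns strict sequences and the stated programs. We do not claim it for larger
programs or for liberal sequences, and we leave open whether it holds when only
(C3) is dropped. Theorem~\ref{thm:main} does not depend on levels, but it does
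depend on taking satisfiability of the output as the criterion of success. If
one asks for a model definable in linear arithmetic, then enumerating strict
sequences and candidate models finds a solution whenever there is one.

When $W_e$ is infinite, no better strategy and no relaxation of the level
conditions within the liberal calculus proves $Q_e$, although its invariant is a
simple fold over the list. This supports methods that bring in new recursive
functions, either from the user~\cite{DFPP24} or by synthesis~\cite{KKSS25}.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:strict}}

An infinite path has infinitely many jumps, because the sequence is finite.
After the first jump the level of the head never increases, and it decreases at
every jump due to R7. Hence, on some suffix, all heads have the same level $\mu$
and all jumps are due to R3. By~(U), each of these jumps is followed by the
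unfolding of an atom of level~$\mu$.

On this suffix all program atoms have level at most $\mu$, and R7 adds only
atoms of lower level. So every program atom of level $\mu$ lies on a trace from
the first clause of the suffix. Order the unfoldings of these atoms by descent,
choosing one parent at each merge. We obtain an infinite, finitely branching
forest with finitely many roots. K\"onig's Lemma gives the trace required
by~(T). \qed

\subsection*{Proof of Theorem~\ref{thm:game}}

Fix a model $I$ of the output, and call a predicate \emph{relevant} if it occurs
in the output. Relevant predicates have only basic arguments. By~(C1), every
true atom of a relevant program predicate holds in $I$.

Prover follows a path starting at the goal, and keeps an assignment $\nu$ to the
basic variables of the current clause $C$ such that:
\begin{itemize}
\item $\nu$ satisfies the constraint of $C$;
\item the position consists of the program atoms of $C$ under $\nu$, up to
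renaming;
\item the head of $C$ is \emph{false}, or is a relevant atom that fails in $I$
under $\nu$;
\item every body atom with a relevant new predicate holds in $I$ under $\nu$.
\end{itemize}
Prover acts according to the step that transforms $C$.

For R2, Prover unfolds the same atom. If Refuter answers, her values extend
$\nu$. The selected atom unifies with the head of the chosen clause, since their
instances do. As basic subterms are variables, the most general unifier
identifies only basic variables that have equal values. So $\nu$ satisfies the
constraint of the resolvent. This resolvent is therefore derived by R2, and its
program atoms under $\nu$ form the new position.

In the same way, R5 is simulated by Merge. Rule R6 is simulated by Generalize,
and duplication by Copy. Rule R4 is not applicable to $C$.

For R3, Prover extends $\nu$ arbitrarily to any further basic variables
involved. Then $\nu$ satisfies $d\vartheta$. If $K$ is relevant and $K\vartheta$
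fails in $I$, Prover jumps to the definition and generalizes the position to its
body, with basic values given by $\vartheta$ and $\nu$. Otherwise Prover deletes
the folded atoms and continues with the derived clause.

For R7, Prover gives arbitrary values to the new basic variables of the
definition that are not outputs of $R$. He calls the atoms of $R$ in order and
records Refuter's answers in $\nu$. If $\mathit{diff}$ is relevant and
$\mathit{diff}(Z)$ fails in $I$, he keeps only $F,R$ and jumps to the
definition. Otherwise he deletes $F$ and continues with the derived clause.

If no step transforms $C$, then $C$ belongs to the output and holds in $I$. By
the invariant, one of its program atoms fails in $I$. This atom has no list
argument and is false, so Prover wins by Check.

\smallskip
Every position has at most the size of two clause bodies, which gives~(a). If
Refuter never loses, the path is infinite, and (T) gives~(b).

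For~(c), suppose that a position is satisfiable. From then on, Refuter keeps a
valuation that makes all atoms true. She answers calls with true values,
composes the valuation with $\vartheta$ at a generalization, and unfolds an atom
according to a derivation of least height of its ground instance. She never
loses. Along a trace this height never increases, and it decreases whenever the
trace progresses. This contradicts~(b).

Claim~(d) follows from (C3) and the level condition of R7. For~(e), note that at
most $n(w+1)$ moves are made before the next jump, where $n$ is the length of
the sequence. A jump to a definition containing a top atom cannot be due to R7.
By~(U), such a jump is followed by the unfolding of a top atom. So we can take
$r=n(w+1)+2$. \qed

\subsection*{Proof of Theorem~\ref{thm:bench}}

Suppose that one of {\tt G0}, {\tt G18}, {\tt G4} has a successful strict
sequence. Let Prover play as in Theorem~\ref{thm:game}, with constants $k$
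and~$r$. The labels (a)--(e) refer to that theorem. Put $L=(k^2+2k+4)r$.

Let $\rho$ be the reversal predicate of the problem, {\tt rev} or {\tt qreva}.
We call the first $\rho$-atom of the goal \emph{inner}, and the second
\emph{outer}. When either is unfolded, its name passes to the recursive call.

We write $\ov w$ for the reverse of a word $w$. Let $u=u_1\dots u_L$ and
$v=v_1\dots v_L$ consist of $2L$ distinct integers. We put
$u_{\le i}=u_1\dots u_i$ and $u_{>i}=u_{i+1}\dots u_L$, and similarly for $v$.
Refuter keeps a valuation $\sigma$ whose values are words over the integers and
three \emph{formal letters} $\alpha,\beta,\gamma$. Truth of atoms on such words
is defined as for lists of integers. Initially, for those variables that occur
in the goal,
\[
\pr Y=\pr T=\varepsilon,\qquad \pr X=\pr D=u\,\alpha\,\ov v,\qquad
\pr U=\pr V=v\,\beta\,\ov u,\qquad \pr Z=u\,\gamma\,\ov v .
\]
The atoms of the goal with first argument {\tt Y} or {\tt T} are called
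\emph{trivial}. Formal letters never occur in a position, so in the value of an
argument they always lie in the value of its tail. If a word has exactly one
formal letter, its \emph{offset} is the number of letters before that letter.

Refuter answers as follows.
\begin{itemize}
\item At Unfold, she chooses the clause selected by the values of the inputs,
and extends $\sigma$ by matching its head with the value of the atom. In the
recursive clause for {\tt rev}, the variable {\tt Ts} gets the value of the
output without its last letter.
\item At Call, she gives the value $\varepsilon$ to new input variables, and the
true value to the output.
\item At Generalize, she composes $\sigma$ with $\vartheta$.
\end{itemize}
Unfolding a true atom in this way is legal, and yields true atoms, provided that
no argument begins with a formal letter. Merging two true atoms is harmless,
since $\sigma$ unifies their outputs. No Check is possible.

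\begin{lemma}\label{lem:margin}
After $t$ such moves, each formal letter in the value of a variable has at least
$L-t$ letters on either side. Hence no argument begins with a formal letter
while $t<L$.
\end{lemma}

\begin{proof}
At an unfolding, a new value is the value of an argument with at most one end
letter removed. At the other moves, new values are built from old ones and
integers by concatenation and reversal. \qed
\end{proof}

Since $\ell(\pr{rev})\ge\ell(\pr{append})$, the following three cases cover all
level mappings.

\medskip\noindent
\emph{Case 1: {\tt eq} is a top predicate.}

\smallskip\noindent
Here Refuter takes $\alpha=\beta=\gamma$. By~(d), no second {\tt eq} atom ever
appears. The {\tt eq} atom has output {\tt ff} and two inputs of equal value,
and it is unfolded by its recursive clause. All other atoms are true. By
Lemma~\ref{lem:margin}, Refuter survives the first $L$ moves, and we consider
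only these.

A \emph{cell} is an occurrence of $\alpha$ in the value of a variable of the
position. Every occurrence of $\alpha$ in the value of an argument determines a
cell. We define a multigraph $\Gamma$ on the cells. Each atom other than
{\tt eq} has one edge for every occurrence of $\alpha$ in its inputs. This edge
joins the cell of that occurrence to the cell of the place in the output to
which the function moves it.

The {\tt eq} atom is always present, and its two cells are connected in
$\Gamma$. Indeed, replacing $\alpha$ by a different integer in each component of
$\Gamma$ keeps the other atoms true. If {\tt eq} were absent, or its cells were
disconnected, this would satisfy the position, contrary to~(c).

Call an atom \emph{original} if it lies on a trace from the initial position.

\begin{lemma}\label{lem:forest}
The graph $\Gamma$ is a forest. Let $\pi$ be its path from the first to the
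second cell of {\tt eq}. Then:
\begin{itemize}
\item[\rm(i)] $\pi$ traverses some edges from the output to the first input, and
then at most one edge from the second input to the output;
\item[\rm(ii)] the edges of $\pi$ are exactly the edges of the original atoms,
and each such atom has at most one edge;
\item[\rm(iii)] the inner and the outer atom are present and give two distinct
edges of $\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
The claims hold initially, by inspection of the three goals. We check each move.

\emph{Call} attaches new leaves to $\Gamma$.

\emph{Unfold} with a recursive clause can only replace variables $V$ of the
position by terms $[x|V']$ with distinct new tails, because no list variable is
repeated in the head of the clause. This merely renames cells. For {\tt append}
and {\tt qreva} the edges pass to the recursive call. For {\tt rev} each edge is
subdivided into a {\tt rev} edge and an {\tt append} edge, both at the first
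input. The base clauses of {\tt append} and {\tt qreva} unify the second input
with the output, and so contract the edges of the atom. On $\pi$ this can affect
only the final edge at a second input. The base clause of {\tt rev} involves no
cells.

\emph{Merge} identifies pairs of edges that have a common input end, together
with their output ends. Identifying two adjacent edges of a forest in this way
gives a forest. The image of $\pi$ is a walk that still satisfies~(i). It could
turn back along an edge only at its change of direction. There the two edges
belong to different input arguments, so they are distinct. A walk in a forest
that never turns back is a path.

\emph{Generalize} induces a homomorphism from the new graph to the old one that
is injective on edges. Hence the new graph is a forest. Its path between the
cells of {\tt eq} is mapped to a walk without repeated edges, which must be
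$\pi$. So all atoms of $\pi$ are kept. \qed
\end{proof}

The outputs of the inner and the outer atom always have offset $L$. Every other
original atom containing $\alpha$ is the {\tt eq} atom, an {\tt append} atom
with $\alpha$ in its first input, or a trivial atom. In each of these, the two
arguments containing $\alpha$ have equal offsets.

Close $\pi$ into a cycle by an edge for {\tt eq}, and remove the inner and the
outer edge. As $\pi$ traverses these two in the same direction, each remaining
arc has one end at an output of offset $L$. Follow the arc from that end. When
we pass from one argument to the next through their common cell, the offset
drops by at most the number of explicit elements of the former. Each argument is
met once. By~(a), all offsets in original atoms are therefore at least $L-k$.

Let $\Phi$ be the sum, over the original atoms containing $\alpha$, of $L$ minus
the offset of an input containing $\alpha$. Initially $\Phi=0$, and we have just
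shown that $\Phi\le k^2$. Unfolding an original atom by a recursive clause
increases $\Phi$ by one. By Lemma~\ref{lem:forest}, no other move changes it.
Among the original atoms only the trivial ones are unfolded by base clauses, and
there are at most two of them. So original atoms are unfolded at most $k^2+2$
times.

On the other hand, top atoms are neither called nor derived from atoms of lower
level, so they are all original. By~(e), they are unfolded at least $k^2+3$
times in the first $(k^2+3)r<L$ moves. This is a contradiction.

\medskip
In the two remaining cases $\rho$ is a top predicate, and Refuter keeps
$\alpha,\beta,\gamma$ distinct. By~(d), the only $\rho$-atoms are the inner
atom, the outer atom, and at most one trivial atom. Their first inputs have
different values, so they are never merged. Let the inner atom have been
unfolded $i$ times, and the outer atom $j$ times. Each of them has a value of
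the form $\pr{rev}(x,y)$ or $\pr{qreva}(x,z,yz)$, where
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{inner:} & x=u_{>i}\,\alpha\,\ov v, & y=v\,\beta\,\ov{u_{>i}},
 & z=\ov{u_{\le i}},\\[2pt]
\text{outer:} & x=v_{>j}\,\beta\,\ov u, & y=u\,\gamma\,\ov{v_{>j}},
 & z=\ov{v_{\le j}}.
\end{array}
\]
Refuter can answer their unfoldings while $i,j<L$. All other atoms are true,
including the {\tt eq} atom of the goal.

\begin{lemma}\label{lem:pump}
Consider a position of size at most $k$ with a valuation of this form. It is
satisfiable if the inner atom is absent, or $i\ge k+2$, or the outer atom is
absent, or $j\ge k+2$.
\end{lemma}

\begin{proof}
Call a letter \emph{busy} if it is an explicit element in the position, or the
last letter of the value of the first input of an {\tt append} atom. There are
at most $k$ busy letters. Take distinct integers $a,b,c$ that occur neither in
$u,v$, nor in the position, nor in the values of its variables.

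Suppose that the inner atom is absent or $i\ge k+2$. Choose
$m\in\{1,\dots,k+1\}$ such that $u_{m+1}$ is not busy. For a word $w$ without
$a,b,c$, obtain $h(w)$ by performing the following replacements simultaneously:
\[
\alpha\mapsto ab,\qquad \beta\mapsto ba,\qquad \gamma\mapsto c\,u\,ab,\qquad
u_{m+1}u_m\mapsto u_{m+1}\,\big(\ov{u_{\le m}}\;c\;\ov{u_{>m}}\big)\,u_m .
\]
Then $h(\ov u)=\ov u\,c\,\ov u$, while $u$, $v$, and $\ov v$ are unchanged.

The map $h$ is injective. In $h(w)$, a letter $c$ followed by $u_L$ belongs to
an inserted block, and a letter $c$ followed by $u_1$ begins an image of
$\gamma$. After undoing these replacements, the blocks $ab$ and $ba$ are decoded
from left to right.

We have $h(st)=h(s)h(t)$ unless $s$ ends with $u_{m+1}$ and $t$ begins with
$u_m$. Since $u_{m+1}$ is not busy, the value of each argument under
$h\circ\sigma$ is the image of its value under $\sigma$. For the same reason the
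{\tt append} atoms stay true. So does the trivial $\rho$-atom. By injectivity,
the {\tt eq} atoms stay true, whatever their outputs. Finally,
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{inner:} & h(x)=u_{>i}\,ab\,\ov v, & h(y)=v\,ba\,\ov{u_{>i}},\\[2pt]
\text{outer:} & h(x)=v_{>j}\,ba\,\ov u\,c\,\ov u,
 & h(y)=u\,c\,u\,ab\,\ov{v_{>j}}.
\end{array}
\]
The first line is needed only if the inner atom is present, and it uses $i>m$.
In both lines $h(y)=\ov{h(x)}$ and $h(yz)=h(y)h(z)$. So these atoms become true,
and $h\circ\sigma$ satisfies the position.

Suppose instead that the outer atom is absent or $j\ge k+2$. Choose
$m\in\{1,\dots,k+1\}$ such that $v_m$ is not busy, and define $h$ by
\[
\alpha\mapsto ab\,\ov v\,c,\qquad \beta\mapsto ba,\qquad \gamma\mapsto ab,\qquad
v_mv_{m+1}\mapsto v_m\,\big(v_{>m}\;c\;v_{\le m}\big)\,v_{m+1}.
\]
Now the letter before $c$, which is $v_1$ or $v_L$, tells the two kinds of block
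apart. We get
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{inner:} & h(x)=u_{>i}\,ab\,\ov v\,c\,\ov v,
 & h(y)=v\,c\,v\,ba\,\ov{u_{>i}},\\[2pt]
\text{outer:} & h(x)=v_{>j}\,ba\,\ov u, & h(y)=u\,ab\,\ov{v_{>j}},
\end{array}
\]
where the second line uses $j>m$. The rest of the argument is unchanged. \qed
\end{proof}

By Lemma~\ref{lem:pump} and~(c), as long as Refuter maintains such a valuation,
\begin{equation}\label{eq:stay}
\text{the inner and the outer atom are present, and } i,j\le k+1 .
\end{equation}

\noindent
\emph{Case 2: $\rho$ is the only top predicate.}

\smallskip\noindent
By Lemma~\ref{lem:margin}, Refuter survives the first $(2k+4)r<L$ moves. By~(e),
these moves include at least $2k+4$ unfoldings of $\rho$-atoms. At most one of
them concerns the trivial atom. Thus $i+j\ge 2k+3$, contrary to~\eqref{eq:stay}.

\medskip\noindent
\emph{Case 3: the top predicates are {\tt rev} and {\tt append}.}

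\smallskip\noindent
Prover may now spend many moves on {\tt append}, so Lemma~\ref{lem:margin} is
not enough. However, he can call only {\tt eq}. Consequently, every value
contains at most one formal letter. Moreover, the second input of an
{\tt append} atom contains a formal letter only if the first input is empty.

Call the {\tt append} atoms, and the {\tt eq} atoms with output {\tt tt},
\emph{links}. The arguments of a link that contain a formal letter have equal
offsets. Among the variables whose values contain a formal letter, call two
\emph{adjacent} if they occur in a common link. Such a variable is
\emph{anchored} if a chain of adjacent variables joins it to a variable of the
inner or the outer atom.

Before each move, Refuter replaces $\alpha,\beta,\gamma$ by three fresh integers
in the values of all variables that are not anchored. Links stay true, since in
each of them all formal letters are replaced or none is. Different words stay
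different, since mapping the fresh integers back recovers the old words. So the
{\tt eq} atoms with output {\tt ff} stay true as well. The values of the
{\tt rev} atoms do not change.

By~\eqref{eq:stay}, the arguments of the inner and the outer atom have offsets
at least $L-k-1$. Along a shortest chain of links, the offset drops by at most
the total number of explicit elements in the position. Hence every anchored
variable has offset at least $L-2k-1>0$. No argument begins with a formal
letter, so Refuter can answer the next move.

Thus Refuter never loses. Along a trace, the length of the value of the first
input never increases, and it decreases whenever the trace progresses. This
contradicts~(b) and completes the proof of Theorem~\ref{thm:bench}. \qed

\subsection*{Proof of Theorem~\ref{thm:width}}

(i) Let $b=|W_e|$. Unfold the {\tt probe} atom of the goal and its successive
recursive calls, $b+1$ times in all.

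In a resolvent that ends with the base clause of {\tt probe}, the variable
{\tt S} is the sum of the outputs of the {\tt get} atoms. The lists in these
atoms have no tail, and their elements are constrained to be~0. We unfold these
atoms completely. Every resulting constraint entails both $\pr S=0$ and
$\pr S\ne0$, so R2 leaves no clause.

One goal remains, and its constraint entails $\pr K\ge\pr N>b$. We fold all its
{\tt get} and {\tt probe} atoms using the definitions

{\small
\begin{verbatim}
anyget :- get(L,I,V).        anyprobe :- probe(N,L,S).
\end{verbatim}}

\noindent
We unfold each definition once, and fold the resulting {\tt get} and {\tt probe}
atoms in the same way. Since $\ell(\pr{probe})\ge\ell(\pr{get})$, this sequence
is strict. Its width is $O(b+1)$, and its output has no lists.

Make the two new predicates true, and give the program predicates their
standard meaning. This is a model of the output, because
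$\mathit{cnt}(e,t)\le b$ for all $t$.

\medskip\noindent
(ii) Let Prover play as in Theorem~\ref{thm:game}, with $k=2w$, and put
$N=4k=8w$. Suppose that $|W_e|\ge N$. Choose $t$ such that
$K=\mathit{cnt}(e,t)\ge N$, and start the play from
\[
\pr{cnt}(e,t,K),\quad \pr{probe}(N,[\,],1).
\]

For a list $l$, let $l[i]$ be its entry at index $i$, counting from~0, and let
$l[i]=0$ if $i$ is out of range. The function {\tt get} returns $l[\max(i,0)]$.
By induction on $n$, the function {\tt probe} returns
\begin{equation}\label{eq:probe}
\textstyle\sum_{m=1}^{n} l[\,2^m-n\,]
\end{equation}
on inputs $n$ and $l$. Padding $l$ with final zeros changes neither value.

Call an atom $\pr{probe}(n,l,s)$ of a position \emph{marked} if the term $l$ is
ground and $n+|l|=N$. By Theorem~\ref{thm:game}(a), a marked atom has $n\ge3k$.
Refuter maintains a valuation $\sigma$ in lists of integers such that:

\smallskip\noindent
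($*$) every unmarked atom is true, and the output of every marked atom exceeds
the true value by one.

\smallskip
This holds initially. Refuter answers a Call as ($*$) prescribes. Copy is
harmless. So is Merge, since all outputs are integers and ($*$) determines the
output from the input terms. Check cannot make her lose, since atoms without
lists are unmarked.

When an unmarked atom is unfolded, Refuter follows its evaluation. Before
unfolding {\tt get} on a variable, she pads the value of that variable with a
zero. Thus no variable of the position is bound to a ground term, and no old
atom becomes marked. When a marked atom is unfolded, she uses the recursive
clause, which applies as $n>0$. She gives true values to {\tt pow} and
{\tt get}, and passes the excess to the recursive call. The recursive call of a
{\tt probe} atom is marked exactly when that atom is marked. So Unfold
preserves~($*$).

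Now consider a generalization from $B$ to $B'$, with $B'\vartheta\subseteq B$.
Refuter first gives each variable $V$ of $B'$ the value of $V\vartheta$ under
$\sigma$. Define the \emph{key} of an atom
$\pr{probe}(n,[x_1,\dots,x_j|V],s)$ to be $n+j$. By~\eqref{eq:probe}, an atom
with key $\kappa$ reads the entries of $V$ at the indices $2^m-\kappa$, for
$1\le m\le n$.

The only atoms of $B'$ that violate ($*$) are the unmarked atoms with a marked
image. They are the {\tt probe} atoms with a tail $V$ such that $V\vartheta$ is
ground, and with key $\kappa_V=N-|V\vartheta|$. Each of them has $n\ge 3k$ and
an output that is too large by one. No atom contains two list variables, so we
can treat each such $V$ separately.

For $m\in\{2k,\dots,3k\}$, the index $2^m-\kappa_V$ is nonnegative, because
$2^{2k}\ge 4k=N$. Consider adding~1 to the entry of $V$ at this index, after
padding with zeros if necessary. Every violating atom with tail $V$ reads this
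entry exactly once, so it becomes true. It remains to choose $m$ so that no
other atom reads the entry.

A {\tt get} atom reads at most one entry of $V$, and so excludes at most one
value of $m$. A {\tt probe} atom with key $\kappa\ne\kappa_V$ reads the entry
only if
\[
2^{m'}-2^m=\kappa-\kappa_V
\]
for some $m'$. A nonzero integer has at most one representation as a difference
of two powers of two. So this atom too excludes at most one value of $m$. There
are at most $k$ atoms and $k+1$ values, so a suitable $m$ exists. This
restores~($*$).

Hence Refuter never loses. Along a trace, the integer inputs change only when
the trace progresses. A trace progresses only finitely often through {\tt probe}
atoms, since $n$ decreases, and only finitely often through {\tt get} atoms,
since the index decreases. It never returns from {\tt get} to {\tt probe}. Once
it reaches an atom without lists, it follows a terminating evaluation. So no
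trace progresses infinitely often, contrary to Theorem~\ref{thm:game}(b). We
conclude that $|W_e|<8w$. \qed

\end{document}
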